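\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Net}{\mathcal N}
\newcommand{\W}{\mathrm W}
\newcommand{\dX}{\mathrm d_{\mathcal X}}
\newcommand{\dO}{\mathrm d_{\Omega}}
\newcommand{\dH}{\mathrm d_{H}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Neural approximation of Wasserstein distance\\ via the triangle inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Wang proved that a symmetric network, ProductNet, approximates the $p$-Wasserstein distance between weighted point sets to any additive error, with a number of parameters that does not depend on how many points the sets contain. We give a short proof that writes the network down. A distance between two objects is the least sum of their distances to a third. It therefore already has the additive form that the architecture requires, and the outer network can simply take a minimum. The proof needs no sum-decomposition theorem, no universal approximation theorem and no Stone--Weierstrass argument. It treats Wasserstein and Hausdorff distance together and bounds the number of parameters explicitly in terms of the covering number. A second short argument recovers universality for all symmetric uniformly continuous functions of two point sets, with latent widths $a$ and $3a-1$ in place of $a$ and $4a+1$.
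\end{abstract}

\section{Introduction}

A network that compares two point sets should ignore both the order of the points and the order of the two sets. One would also like a single network to serve inputs of every size. For weighted point sets $A,B$ in a compact space $\Omega$, \citet{CW} proposed the \emph{ProductNet} architecture
\begin{equation}\label{eq:net}
\Net(A,B)=\rho\bigl(\phi(u(A))+\phi(u(B))\bigr),
\qquad u(A)=\sum_{(x,w_x)\in A}w_x\,h(x),
\end{equation}
where $h,\phi,\rho$ are multilayer perceptrons. We write $\Net^{\max}$ for the variant in which $u$ is replaced by the coordinatewise maximum $u^{\max}(A)=\max_{x\in A}h(x)$.

Their main result (Corollary 3.6 there) concerns compact $\Omega\subset\R^d$. For every $\epsilon>0$ and $1\le p<\infty$, some $\Net$ is uniformly within $\epsilon$ of the Wasserstein distance $\W_p$. Its size is governed by $\epsilon$ and a covering number $a$ of $\Omega$, whatever the cardinalities of $A$ and $B$. Likewise, some $\Net^{\max}$ approximates Hausdorff distance. The Wasserstein statement is deduced from a universality result (their Corollary 3.5): on any compact metric space, the form \eqref{eq:net} with continuous $h$ and $\phi$ of output dimensions $a$ and $4a+1$ approximates every symmetric uniformly continuous function of two point sets.

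\paragraph{Contributions.}
We reprove all of these statements. The starting point is that every metric satisfies
\begin{equation}\label{eq:idea}
\dX(A,B)=\min_C\,\bigl(\dX(A,C)+\dX(B,C)\bigr).
\end{equation}
The right side has the form \eqref{eq:net}, with $\phi$ listing the distances to the objects $C$ and with $\rho=\min$. Section~\ref{sec:general} shows that finitely many $C$ suffice up to a small error, and gives a piecewise linear formula for $\phi$. Section~\ref{sec:points} gives a piecewise linear formula for $h$. ReLU networks compute these formulas exactly, and the main result follows (Corollary~\ref{cor:main}). The only outside fact used is that Wasserstein and Hausdorff distance satisfy the triangle inequality.

Section~\ref{sec:symmetric}, which the main result does not need, treats general symmetric functions and recovers the bound on the output dimension of $\phi$. There the role of \eqref{eq:idea} is played by the fact that the square of a polynomial determines it up to sign.

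\paragraph{Related work.}
The proof of \citet{CW} has three stages. Point sets are first encoded as soft histograms, using exponential weights and a tail estimate. The sum in \eqref{eq:net} is then obtained from the sum-decomposition theorem for multisets of vectors \citep{Zaheer,DG,Amir}, whose linear width bound rests on dimension counting in real algebraic or analytic geometry. Finally, three continuous maps are replaced by networks through the universal approximation theorem, and the errors are followed through the composition. We keep their idea of a histogram on a net, along with its natural transport plan. The tail estimate and the last two stages are no longer needed.

The shortest other route we know goes through \citet{PK}, who prove universality of mean-pooling networks on probability measures and on measures over measures. Applying this to $\frac12(\delta_A+\delta_B)$ yields a network of the form \eqref{eq:net} whose size is independent of the input. That argument uses weak compactness of the space of measures, the Stone--Weierstrass theorem and the universal approximation theorem. It gives no bound in terms of covering numbers and does not cover max-pooling. See \citet{BH} and \citet{YLD} for related universality results. \citet{FHS} use duality instead, approximating the distance to a fixed measure by a maximum over Kantorovich potentials.

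The devices we combine are known individually. Restricting \eqref{eq:idea} to a finite set of landmarks is the beacon estimate studied by \citet{KSW}. Our formula for $\phi$ is the Lipschitz envelope of \citet{McShane}; exact ReLU realizations of such envelopes appear in \citet{HGK}. Soft Voronoi cells built from ReLUs appear in \citet{Verma}, and max-pooling of soft indicators is due to \citet{Qi}. Section~\ref{sec:symmetric} combines the power sums of \citet{Zaheer} with polynomial squaring, a classical way to embed projective spaces \citep{Hopf}, and approximates products through squares as in \citet{Yarotsky}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\|\cdot\|$ is the $\ell_1$ norm and $t_+=\max\{t,0\}$. Constants in $O(\cdot)$ are absolute.

\paragraph{Point sets and distances.}
Let $(\Omega,\dO)$ be a compact metric space of diameter $D>0$. When $\Omega\subset\R^d$, the metric is Euclidean. The covering number $\nu_\Omega(r)$ is the least number of open balls of radius $r$, centered in $\Omega$, that cover $\Omega$. A \emph{weighted point set} is a finite unordered collection of points of $\Omega$ with positive weights summing to $1$. A \emph{transport plan} from $A$ to $B$ is a nonnegative matrix $\Pi$ whose row and column sums are the weights of $A$ and $B$. For $1\le p<\infty$,
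\[
\W_p(A,B)=\min_\Pi\Bigl(\sum_{x\in A,\;x'\in B}\Pi_{x,x'}\,\dO(x,x')^p\Bigr)^{1/p}.
\]
The Hausdorff distance $\dH(A,B)$ is the least $t$ such that every point of either set is within $t$ of a point of the other. Both distances satisfy the triangle inequality; for $\W_p$ see \citet[Chapter 6]{Villani}.

\paragraph{ReLU networks.}
A ReLU network is a multilayer perceptron with activation $t\mapsto t_+$. We count all its weights and biases, including zeros. We have
\begin{gather*}
t=t_+-(-t)_+,\qquad |t|=t_++(-t)_+,\\
\max\{s,t\}=s+(t-s)_+,\qquad \min\{s,t\}=s-(s-t)_+.
\end{gather*}
Consider a computation with $m$ inputs and $\ell$ steps, where each step is an affine combination, an absolute value, or a maximum or minimum of two earlier values. A ReLU network with $(m+\ell)^{O(1)}$ parameters performs it exactly: use one layer per step, and carry earlier values forward by the first identity.

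\section{Learning distances between point sets}

We first approximate an abstract distance, assuming that objects with nearby codes are themselves close. We then construct such codes for point sets.

\subsection{A general framework for distance functions}\label{sec:general}

\begin{lemma}\label{lem:landmarks}
Let $(\X,\dX)$ be a nonempty pseudometric space, let $\delta,L>0$, and suppose that $u:\X\to[0,1]^a$ satisfies
\begin{equation}\label{eq:code}
\dX(A,B)\le\delta+L\|u(A)-u(B)\|\qquad\text{for all }A,B\in\X.
\end{equation}
For every integer $n\ge1$ there are $K\le n^a$ elements $C_1,\dots,C_K\in\X$ such that the functions
\begin{equation}\label{eq:phi}
\phi_k(z)=\min_{1\le j\le K}\bigl(L\|z-u(C_j)\|+\dX(C_j,C_k)\bigr),\qquad 1\le k\le K,
\end{equation}
satisfy, for all $A,B\in\X$,
\[
\Bigl|\min_k\bigl(\phi_k(u(A))+\phi_k(u(B))\bigr)-\dX(A,B)\Bigr|\le 2\delta+\frac{4aL}{n}.
\]
\end{lemma}

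\begin{proof}
Put $\eta=aL/n$ and divide $[0,1]^a$ into $n^a$ cubes of side $1/n$. For each cube that meets $u(\X)$, choose one landmark $C_j$ with $u(C_j)$ in that cube. Every $A$ then has a landmark $C_j$ with $L\|u(A)-u(C_j)\|\le\eta$, and hence $\dX(A,C_j)\le\delta+\eta$.

For the lower bound, \eqref{eq:code} and the triangle inequality give
\[
\phi_k(u(A))\ge\min_j\bigl(\dX(A,C_j)-\delta+\dX(C_j,C_k)\bigr)\ge\dX(A,C_k)-\delta .
\]
The same holds for $B$, so $\phi_k(u(A))+\phi_k(u(B))\ge\dX(A,B)-2\delta$ for every $k$.

For the upper bound, let $C_k$ be a landmark of $A$ and $C_j$ a landmark of $B$. Then
\[
\phi_k(u(A))\le\eta,\qquad
\phi_k(u(B))\le\eta+\dX(C_j,C_k)\le\eta+\dX(A,B)+2(\delta+\eta).
\]
Adding the two inequalities finishes the proof.
\end{proof}

\subsection{Explicit neural networks for distances between point sets}\label{sec:points}

\paragraph{Set up.}
Let $\X$ be the family of all weighted point sets in $\Omega$, with no bound on their size. Given $h$, define $u$ and $u^{\max}$ as in the introduction. To obtain \eqref{eq:code}, we let $h$ share the mass of each point among nearby centers of a cover.

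\begin{theorem}\label{thm:code}
Let $r>0$ and $a=\nu_\Omega(r)$. There is a continuous $h:\Omega\to[0,1]^a$ such that, for all $A,B\in\X$ and $1\le p<\infty$,
\begin{align}
\W_p(A,B)&\le 2r+D\,\|u(A)-u(B)\|^{1/p},\label{eq:W}\\
\dH(A,B)&\le 2r+aD\,\|u^{\max}(A)-u^{\max}(B)\|.\label{eq:H}
\end{align}
If $\Omega\subset\R^d$, then $h$ is a ReLU network with $O(ad)+(2a)^{O(1)}$ parameters.
\end{theorem}

\begin{proof}
Let $y_1,\dots,y_a$ be the centers of a cover by open $r$-balls. Put $q_i(x)=\dO(x,y_i)^2$ and $q=\min_i q_i$. The number $\gamma=r^2-\max_\Omega q$ is positive by compactness. Define
\[
b_i=1-\frac{q_i-q}{\gamma},\qquad
h_i=\max\{0,b_1,\dots,b_i\}-\max\{0,b_1,\dots,b_{i-1}\}.
\]
The $h_i$ are nonnegative, and their sum telescopes to $\max_i b_i=1$. If $h_i(x)>0$, then $b_i(x)>0$, so $q_i(x)<q(x)+\gamma\le r^2$. Thus $h_i$ vanishes outside the $r$-ball around $y_i$.

Let $\bar A$ have mass $u_i(A)$ at $y_i$, and define $\bar B$ likewise. Sending mass $w_xh_i(x)$ from $x$ to $y_i$ shows that $\W_p(A,\bar A)\le r$, and similarly $\W_p(B,\bar B)\le r$. To transport $\bar A$ to $\bar B$, leave mass $\min\{u_i(A),u_i(B)\}$ at each $y_i$ and match the rest arbitrarily. This moves mass $\frac12\|u(A)-u(B)\|$ by at most $D$. The triangle inequality gives \eqref{eq:W}.

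Inequality \eqref{eq:H} is trivial if the norm in it is at least $1/a$, so assume that it is smaller. Each $x\in A$ has an index $i$ with $h_i(x)\ge1/a$. Then $u_i^{\max}(B)>0$, so $h_i(x')>0$ for some $x'\in B$. Both points lie within $r$ of $y_i$, so $\dO(x,x')\le2r$. Exchanging $A$ and $B$ completes the proof of \eqref{eq:H}.

In $\R^d$ we have $q_i-q=\max_j(q_i-q_j)$, and $q_i(x)-q_j(x)$ equals $2\langle x,y_j-y_i\rangle$ plus a constant. One layer with $O(ad)$ parameters supplies the $a$ numbers $\langle x,y_i\rangle$. From these, $h$ takes $O(a^2)$ steps of the kind allowed in Section~\ref{sec:prelim}.
\end{proof}

The main result of Chen and Wang now follows, with an explicit size.

\begin{corollary}\label{cor:main}
Let $\Omega\subset\R^d$ be compact with diameter $D$, let $1\le p<\infty$ and $0<\epsilon\le D$, and put $a=\nu_\Omega(\epsilon/8)$. There are ReLU networks $h,\phi,\rho$ with at most
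\[
O(ad)+(2aD/\epsilon)^{O(pa)}
\]
parameters in total such that $|\Net(A,B)-\W_p(A,B)|<\epsilon$ for all weighted point sets $A,B$ in $\Omega$, of any sizes. The same holds for $\Net^{\max}$ and $\dH$, with $p=1$ in the parameter bound.
\end{corollary}

\begin{proof}
Take $h$ from Theorem~\ref{thm:code} with $r=\epsilon/8$. For $t\ge0$ we have $t\le r+t^p/r^{p-1}$, as one sees by separating $t\le r$ from $t>r$. Hence \eqref{eq:W} gives \eqref{eq:code} for $\W_p$ and $u$, with $\delta=3r$ and $L=D^p/r^{p-1}$. For $\dH$ and $u^{\max}$, \eqref{eq:H} gives it with $\delta=3r$ and $L=aD$.

In either case take $\phi$ from Lemma~\ref{lem:landmarks} with $n=\lceil4aL/r\rceil$, and let $\rho(z)=\min_k z_k$. The error is at most $7r<\epsilon$. Computing $\phi$ and $\rho$ takes $O(aK+K^2)$ steps, so they are ReLU networks with $(a+K)^{O(1)}$ parameters. Finally, $K\le n^a\le(2aD/\epsilon)^{O(pa)}$.
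\end{proof}

For $\epsilon>D$ the zero network suffices. On a general compact metric space the same construction works, with $h$ reading the $a$ squared distances $q_i(x)$ in place of coordinates.

\paragraph{Relation to the sketch.}
The proof of Theorem~\ref{thm:code} shows that $\W_p(A,\bar A)\le r$. At the radius $r=\frac12(\delta/2)^{1/p}$ this implies $\W_p(A,\bar A)^p<\delta$, which is the estimate established in the proof of Theorem 3.4 of \citet{CW}. The simpler encoder therefore needs no more coordinates than theirs.

\subsection{Universal neural networks for symmetric functions}\label{sec:symmetric}

A general symmetric function does not satisfy \eqref{eq:idea}. We keep the same $h$, choose $\phi$ so that the sum remembers the unordered pair of codes, and move the envelope formula \eqref{eq:phi} into $\rho$. Here $\X$ may be any nonempty family of weighted point sets, such as all of them or those with at most $N$ points.

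\begin{theorem}\label{thm:symmetric}
Let $\Omega$ be a compact metric space, and let $f:\X\times\X\to\R$ be symmetric and uniformly continuous for $\W_p$. Given $\epsilon>0$, choose $\sigma>0$ such that $f$ changes by at most $\epsilon/3$ when each argument moves by at most $\sigma$. Let $0<r<\sigma/2$, let $a=\nu_\Omega(r)$, and take $h:\Omega\to\R^a$ from Theorem~\ref{thm:code}. There are ReLU networks $\phi:\R^a\to\R^{3a-1}$ and $\rho:\R^{3a-1}\to\R$ such that
\[
|\Net(A,B)-f(A,B)|<\epsilon\qquad\text{for all }A,B\in\X.
\]
The same holds with $\dH$ and $\Net^{\max}$ in place of $\W_p$ and $\Net$.
\end{theorem}

\begin{proof}
Let $Q=[0,1]^a$. By \eqref{eq:W} there is $\tau>0$ such that $\|u(A)-u(A')\|<\tau$ implies $\W_p(A,A')\le\sigma$. Call $(v,w),(v',w')\in Q^2$ \emph{close} if $\|v-v'\|+\|w-w'\|<\tau$, possibly after exchanging $v'$ and $w'$. Since $f$ is symmetric, it changes by at most $\epsilon/3$ between inputs whose pairs of codes are close. Finitely many sets of diameter less than $\tau$ cover $Q^2$, so $f$ is bounded. Fix $M>0$ with $M\ge\sup f-\inf f$.

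Read $v\in\R^a$ as the coefficient vector of a polynomial of degree less than $a$, and put
\[
\psi(v)=(v,v^2)\in\R^a\times\R^{2a-1}.
\]
The sum $\psi(v)+\psi(w)$ determines $v+w$ and $(v-w)^2=2(v^2+w^2)-(v+w)^2$. As $\R[t]$ has no zero divisors, it determines $v-w$ up to sign, and hence the unordered pair $\{v,w\}$. The quadruples for which $(v,w)$ and $(v',w')$ are not close form a compact set. So there is $\eta>0$ such that, on this set,
\[
\|\psi(v)+\psi(w)-\psi(v')-\psi(w')\|\ge5\eta .
\]
Let $\phi$ be a ReLU network with $\|\phi-\psi\|\le\eta$ on $Q$. To obtain one, write each product of coordinates as $st=\frac12((s+t)^2-s^2-t^2)$, and replace the square on $[0,2]$ by a sufficiently fine piecewise linear interpolant. Such an interpolant is a linear combination of functions $(t-c)_+$.

For $P=(A,B)$ put $E(P)=\phi(u(A))+\phi(u(B))$. If the codes of $P$ and $P'$ are not close, then $\|E(P)-E(P')\|\ge\eta$. With $L=M/\eta$ we therefore have, in all cases,
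\begin{equation}\label{eq:f}
|f(P)-f(P')|\le\epsilon/3+L\|E(P)-E(P')\|.
\end{equation}
Since $E$ is bounded, there are finitely many pairs $P_j$ such that every $P$ has an index $j$ with $L\|E(P)-E(P_j)\|\le\epsilon/4$. Define the ReLU network
\[
\rho(z)=\min_j\bigl(L\|z-E(P_j)\|+f(P_j)\bigr).
\]
At $z=E(P)$, inequality \eqref{eq:f} shows that every term is at least $f(P)-\epsilon/3$ and that some term is at most $f(P)+\epsilon/3+\epsilon/2$. This proves the claim. For Hausdorff distance, use $u^{\max}$ and \eqref{eq:H} in place of $u$ and \eqref{eq:W}.
\end{proof}

The sizes of $\phi$ and $\rho$ in this proof are bounded in terms of $a$, $\tau$ and $M/\epsilon$ alone. Padding $\phi$ with zeros gives the width $4a+1$ of Corollary 3.5 in \citet{CW}. For $f=\W_p$ one may take $\sigma=\epsilon/6$, $r=\epsilon/15$, $\tau=(\epsilon/(30D))^p$ and $M=D$. On $\Omega\subset\R^d$, the widths $a$ and $3a-1$ are thus attained by a network whose size is bounded in terms of $a$, $d$, $p$ and $D/\epsilon$.

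\section{Concluding Remarks}

ProductNet approximates Wasserstein distance for two elementary reasons: a histogram of fixed length locates a point set up to a small error, and the triangle inequality expresses a distance as a minimum of sums. Lemma~\ref{lem:landmarks} applies to any other distance that admits a code satisfying \eqref{eq:code}.

Like the original theorem, these results concern what the architecture can express. The network of Corollary~\ref{cor:main} stores a table of distances between landmarks, and our bound on its size is exponential in the covering number. We make no claim that this size is optimal or that training finds these weights.

\end{document}
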